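# A branching aggregate homotopy method for B-stationary points and global minimizers of min-max-min problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The min-max-min problem with max-min constraints is considered on a ball. The aggregate deformation homotopy of Xiong and Yu leads to a generalized KKT point, and we show that this point can fail to be stationary even for a convex problem. We construct a homotopy whose deformation is chosen, as the path is traced, by branching on the inner minima. We assume $C^2$ data with known lower curvature bounds, a descent condition strictly weaker than their enlarged MFCQ, and a sufficiently large penalty parameter. Then the zero set is a single $C^1$ curve, and all its limit points are B-stationary. With a suitable parameter schedule they are global minimizers, provided the data functions are convex or the method also branches on their negative curvature. A point near an $\varepsilon$-B-stationary point is found after $O(\varepsilon^{-4})\,b^{O(\varepsilon^{-2})}$ arcs, where $b$ depends only on the lengths of the inner minima. The constants depend on the radius and on gradient, curvature and penalty bounds, but not otherwise on the dimension or on the number of inner minima. Under the exponential time hypothesis, the order $\varepsilon^{-2}$ in the exponent cannot be lowered by a deterministic method with polynomial work per arc.

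**Keywords** Nonsmooth optimization · Min-max-min problem · Aggregate function · Homotopy method · B-stationary point

## 1 Introduction

We study the constrained min-max-min problem (CM³P)

$$
\min_{x\in\mathcal B}\ f(x)=\max_{1\le i\le m}\min_{1\le j\le l_i}f_{ij}(x)
\qquad\text{s.t.}\quad g(x)=\max_{1\le i\le k}\min_{1\le j\le p_i}g_{ij}(x)\le0,
\tag{1.1}
$$

where $\mathcal B=\{x\in\mathbf R^n:\|x\|\le R\}$ and the functions $f_{ij},g_{ij}$ are $C^2$ near $\mathcal B$.

Choosing one entry of each inner minimum turns (1.1) into an ordinary minimax problem, but there are $\prod_i l_i\prod_i p_i$ such choices. Smoothing methods avoid them by means of the aggregate function [10]; see [13, 16]. In [22], this smoothing was combined with a homotopy under a weak normal cone condition.

Xiong and Yu [20] removed the cone condition by deforming a ball into the feasible set. Their main result, [20, Theorem 3.2], assumes $C^3$ data, a strictly feasible point, a bounded solution set, and an enlarged Mangasarian–Fromovitz constraint qualification (MFCQ) that must also hold at the infeasible points of the ball. It gives, for almost every starting point, a smooth path whose limit points solve a generalized KKT system. The flattened and truncated aggregate homotopies for smooth programs [19, 23] reduce the cost of tracing such paths.

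The generalized KKT system allows convex combinations of the gradients inside an inner minimum, so its solutions may have feasible descent directions. Remark 1 of [20] asks whether the path can be made to approach a minimum. Example 4.1 below shows that the path of [20] need not even approach a stationary point.

The absence of feasible descent directions is expressed by B-stationarity. A recent smoothing method that covers the CM³P reaches the weaker M- and C-stationary points [18]. Methods that reach B-stationary points of related problems enumerate or sample the active choices, or solve a combinatorial subproblem over them [5, 7, 11, 12, 14]. The number of these choices can be exponential in $m+k$. Testing the property is co-NP-hard for affine data [15], and its complexity with the dimension as parameter is studied in [21].

We prove the following, under Assumptions A1 and A2 of Sect. 3 and for a penalty parameter above an explicit threshold.

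- **Weaker hypotheses.** The data are only $C^2$, no strictly feasible point is needed, and the enlarged MFCQ is replaced by a strictly weaker condition. Whenever the enlarged MFCQ holds, every interior point of the ball is an admissible start.
- **Stronger conclusion.** Every limit point of the path is B-stationary. For the parameter choice specified in Theorem 3.1(2), which is always available, every limit point is a global minimizer. This answers the question of [20] for the new homotopy. For analytic data and a suitable schedule, the path has finite length.
- **A bound without $n$, $m$ and $k$.** Accuracy $\varepsilon$ in B-stationarity costs $O(\varepsilon^{-4})\,b^{O(\varepsilon^{-2})}$ arcs, where $b=\max_i l_i\cdot\max_i p_i$ (Theorem 3.2). The constants depend only on the radius and on gradient, curvature and penalty bounds. We know of no earlier bound of this kind for the CM³P. Theorem 4.1 is a matching conditional lower bound on the exponent.

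There is a price. Unlike the map in [20], our homotopy map is not fixed in advance, and choosing each of its arcs requires tracing trial arcs. Remarks 1 and 2 explain why a degree argument cannot replace this search, and what remains true without branching.

Several ideas come from earlier work. Guessing, for the currently worst term, which alternative serves it at the optimum is the core-set technique of Bădoiu, Har-Peled and Indyk [2] for $k$-center clustering. The recurrence in Lemma 3.4 is of the type used for proximal bundle methods [9]. Discretizing only the concave directions goes back at least to Vavasis [17]. Measuring stationarity at a nearby proximal point follows [6], and the use of the Łojasiewicz inequality follows [1, 3].

Section 2 collects definitions and known facts. Section 3 constructs the homotopy and proves the two main theorems. Section 4 contains examples and the lower bound, and Sect. 5 concludes.

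### 1.1 Notation

Let $\mathcal B^0$ be the interior of $\mathcal B$, $\Omega=\{x\in\mathcal B:g(x)\le0\}$ and $g_+=\max\{g,0\}$. Put $f_i=\min_jf_{ij}$ and $g_i=\min_jg_{ij}$. As in [20], the active index sets are

$$
\begin{aligned}
I(x)&=\{i:f_i(x)=f(x)\},&J_i(x)&=\{j:f_{ij}(x)=f_i(x)\},\\
II(x)&=\{i:g_i(x)=g(x)\},&JJ_i(x)&=\{j:g_{ij}(x)=g_i(x)\}.
\end{aligned}
$$

A *selection at $x$* is a choice of $j(i)\in J_i(x)$ for every $i\le m$ and of $j'(i)\in JJ_i(x)$ for every $i\le k$. The constants $G_f$ and $G_g$ bound all $\|\nabla f_{ij}\|$ and all $\|\nabla g_{ij}\|$ on $\mathcal B$. Norms are Euclidean, and $E$ is the identity matrix.

## 2 Preliminaries

**Definition 2.1** Let $\varepsilon\ge0$. A point $x\in\Omega$ is *$\varepsilon$-B-stationary* if, for **every** selection at $x$, there are probability vectors $\delta,\zeta$ and numbers $y_1,y_2\ge0$ such that

$$
\begin{gathered}
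\Big\|\sum_{i\in I(x)}\delta_i\nabla f_{i,j(i)}(x)+y_1\sum_{i\in II(x)}\zeta_i\nabla g_{i,j'(i)}(x)+2y_2x\Big\|\le\varepsilon,\\
y_1g(x)=0,\qquad y_2(\|x\|^2-R^2)=0.
\end{gathered}
\tag{2.1}
$$

For $\varepsilon=0$ the point is called *B-stationary*.

The generalized KKT system of [20] asks much less. It requires (2.1), with $\varepsilon=0$, only after the selected gradients have been replaced by some convex combinations over $J_i(x)$ and $JJ_i(x)$.

The ball is also present in [20], where limit points on its boundary are discarded by appeal to the bounded solution set. Boundedness alone does not exclude stationary points there: both ends of $[-R,R]$ are local minimizers of $x^2e^{-x^2}$ on that interval for every $R>1$. We therefore keep the ball in (1.1). A B-stationary point in $\mathcal B^0$ is B-stationary for the problem without the ball. If $\mathcal B$ contains a global minimizer of that problem, then every global minimizer of (1.1) is one too.

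**Lemma 2.1** *If $x$ is $\varepsilon$-B-stationary, then $f'(x;d)\ge-\varepsilon\|d\|$ for every $d$ in the tangent cone of $\Omega$ at $x$.*

*Proof* We have $f'(x;d)=\max_{i\in I(x)}\min_{j\in J_i(x)}\nabla f_{ij}(x)^Td$, and likewise for $g$. Take a selection attaining these inner minima. Since $d$ is tangent, $y_1g'(x;d)\le0$ and $y_2x^Td\le0$. Now multiply the vector in (2.1) by $d$. □

For a list $W=(\phi_1,\dots,\phi_s)$ of $C^2$ functions and $\mu>0$, the aggregate function and its weights are

$$
F_W(x,\mu)=\mu\ln\sum_{\ell=1}^se^{\phi_\ell(x)/\mu},\qquad w_\ell=e^{(\phi_\ell(x)-F_W(x,\mu))/\mu}.
$$

The weights form a probability vector, and the following standard relations hold:

$$
\nabla F_W=\sum_\ell w_\ell\nabla\phi_\ell,\qquad
\nabla^2F_W\succeq\sum_\ell w_\ell\nabla^2\phi_\ell,\qquad
\sum_\ell w_\ell\phi_\ell\ge\max_\ell\phi_\ell-\mu\ln s.
\tag{2.2}
$$

Indeed, the two Hessian expressions differ by $1/\mu$ times a covariance matrix, and $\sum w_\ell\phi_\ell=F_W+\mu\sum w_\ell\ln w_\ell$.

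The next result is used only to prove finite length.

**Proposition 2.1** ([3, Theorem 3.1]) *Let $Q:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be subanalytic, with closed domain, and continuous on its domain. Let $0\in\partial Q(x^*)$, where $\partial$ is the limiting subdifferential. Then there are $\vartheta\in(0,1)$ and $C>0$ such that $|Q(x)-Q(x^*)|^\vartheta\le C\|v\|$ for all $x$ near $x^*$ and all $v\in\partial Q(x)$.*

## 3 The branching aggregate homotopy method and its convergence

The first assumption specifies what the method knows about the curvature of the data.

**Assumption A1** We are given $\rho_f,\rho_g\ge0$, an integer $r\ge0$ and $r\times n$ matrices $A_{ij},\tilde A_{ij}$ such that, on $\mathcal B$,

$$
\nabla^2f_{ij}+A_{ij}^TA_{ij}+\rho_fE\succeq0,\qquad
\nabla^2g_{ij}+\tilde A_{ij}^T\tilde A_{ij}+\rho_gE\succeq0.
$$

This does not restrict the problem. One can always take $r=0$ with large $\rho_f,\rho_g$, and one can always take $\rho_f=\rho_g=0$ with $r=n$. For convex $f_{ij},g_{ij}$ all three numbers can be zero. If each function depends nonlinearly on at most $r$ variables, which may differ from function to function, then $\rho_f=\rho_g=0$ is possible with that $r$.

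**Assumption A2** There are $\kappa,\gamma>0$ such that, for every $x\in\mathcal B$ with $0<g(x)\le\gamma$, some $u\in\mathcal B\setminus\{x\}$ satisfies

$$
g_+(u)+\frac{\rho_g}2\|u-x\|^2+\kappa\|u-x\|\le g(x).
$$

For $\rho_g=0$, this follows from the error bound $\kappa\operatorname{dist}(x,\Omega)\le g_+(x)$ on $\mathcal B$.

Call $x\in\mathcal B$ *regular* if there is a unit vector $\xi$ with $\nabla g_{ij}(x)^T\xi<0$ for all $i\in II(x)$ and $j\in JJ_i(x)$, and with $x^T\xi<0$ when $\|x\|=R$. The enlarged MFCQ of [20] (Assumptions A2 and A2* there) makes every $x\in\mathcal B$ with $g(x)\ge0$ regular.

**Lemma 3.1**

1. *If every $x\in\mathcal B$ with $g(x)\ge0$ is regular, then A2 holds for every $\gamma$.*
2. *If every $x\in\mathcal B$ with $g(x)=0$ is regular, then A2 holds for some $\gamma>0$. If also $\rho_g=0$ and $\Omega\ne\emptyset$, it holds for every $\gamma$.*

*Proof* Let $\bar x$ be regular, with direction $\xi$. Index pairs that are active at points near $\bar x$ are active at $\bar x$. Hence there is $\kappa>0$ such that every $x\in\mathcal B$ near $\bar x$ has the following two properties: $\nabla g_{ij}(x)^T\xi\le-2\kappa$ for all pairs active at $x$, and $x+s\xi\in\mathcal B$ for small $s>0$. If $g(x)>0$, then $u=x+s\xi$ satisfies the inequality of A2 for small $s$.

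A finite cover of the compact set $\{x\in\mathcal B:g(x)\ge0\}$ proves part 1. A finite open cover of $\{x\in\mathcal B:g(x)=0\}$ also covers $\{x\in\mathcal B:0<g(x)\le\gamma_0\}$ for some $\gamma_0>0$. If $\rho_g=0$ and $g(x)>\gamma_0$, any $u\in\Omega$ will do, once $\kappa\le\gamma_0/(2R)$. □

Example 4.2 shows that A2 is strictly weaker than the enlarged MFCQ.

Fix any $x^0\in\mathcal B^0$ with $g(x^0)<\gamma$, and fix

$$
c>c_0:=\max\Big\{\frac{G_f+1+(\rho_f+2)R}{\kappa},\ \frac{2RG_f}{\gamma-g_+(x^0)}\Big\}.
\tag{3.1}
$$

Put $P=f+cg_+$ and $\rho=\rho_f+c\rho_g$.

We now define the smooth functions from which the homotopy is built. A *basic piece* is a function $\varphi=f_{ij}$ or $\varphi=f_{ij}+cg_{i'j'}$. Its $2r\times n$ matrix $A_\varphi$ consists of $A_{ij}$ placed above $0$ or above $\sqrt c\,\tilde A_{i'j'}$, respectively. Let $\alpha=\max_\varphi\|A_\varphi\|$.

For $\eta\in(0,1]$, let $Z_\eta$ be a maximal $\sqrt\eta$-separated subset of the ball of radius $\alpha R$ about $0$ in $\mathbf R^{2r}$. Every point of that ball is within $\sqrt\eta$ of $Z_\eta$, and comparing volumes gives $|Z_\eta|\le(1+2\alpha R/\sqrt\eta)^{2r}$. The *pieces* built on $\varphi$ are

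$$
\phi(x)=\varphi(x)+\tfrac12\|A_\varphi x-z\|^2,\qquad z\in Z_\eta.
$$

For $r=0$ they are just the basic pieces. With

$$
G=\max\{G_f+cG_g+2\alpha^2R,\ \sqrt{\rho+1}\},
$$

every piece satisfies $\|\nabla\phi\|\le G$ and $\nabla^2\phi\succeq-\rho E$ on $\mathcal B$, and $P$ is $G$-Lipschitz there.

Given $x\in\mathcal B$, take the smallest $i\in I(x)$ and the smallest $i'\in II(x)$. The *branching set* $\mathcal S(x)$ consists of all pieces built on

- the functions $f_{ij}$, $j\le l_i$, if $g(x)\le0$;
- the functions $f_{ij}+cg_{i'j'}$, $j\le l_i$, $j'\le p_{i'}$, if $g(x)>0$.

It has at most

$$
b(\eta)=\max_il_i\cdot\max_ip_i\cdot(1+2\alpha R/\sqrt\eta)^{2r}
$$

elements.

**Lemma 3.2** *For all $x,u\in\mathcal B$,*

$$
\min_{\phi\in\mathcal S(x)}\phi(x)\ge P(x),\qquad\min_{\phi\in\mathcal S(x)}\phi(u)\le P(u)+\eta/2.
$$

*Proof* For all $j,j'$ we have $f_{ij}(x)\ge f(x)$ and $g_{i'j'}(x)\ge g(x)$, which gives the first inequality. For the second, take $j\in J_i(u)$, $j'\in JJ_{i'}(u)$, and $z$ within $\sqrt\eta$ of $A_\varphi u$. Then $f_{ij}(u)\le f(u)$ and $g_{i'j'}(u)\le g_+(u)$. □

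Next fix an *anchor* $a\in\mathcal B^0$ and $\sigma\in(0,1]$, and let $\lambda=\rho+\sigma$. Write

$$
\Psi(x)=P(x)+\frac\lambda2\|x-a\|^2,\qquad\psi_\phi(x)=\phi(x)+\frac\lambda2\|x-a\|^2.
$$

Each $\psi_\phi$ is $\sigma$-strongly convex on $\mathcal B$. For a list $W$ of $s\ge1$ pieces, put $\mu=\eta/(4s^3)$ and $V_W=\max_{\phi\in W}\psi_\phi$. The aggregate homotopy of $W$ is defined on $\mathcal B^0\times[0,1]$ by

$$
h_W(x,\theta)=\theta\big(\nabla_xF_W(x,\mu)+2yx\big)+\lambda(x-a),\qquad y=\frac{\mu}{R^2-\|x\|^2}.
\tag{3.2}
$$

For the empty list, put $h_\emptyset(x,\theta)=\lambda(x-a)$ and $x_\emptyset=a$.

**Lemma 3.3** *The matrix $\partial_xh_W$ is symmetric and $\partial_xh_W\succeq\sigma E$. The zero set of $h_W$ is a $C^1$ arc $\theta\mapsto x_W(\theta)$, $0\le\theta\le1$, starting at $a$. With $x_W=x_W(1)$, $v_W=V_W(x_W)$ and $d=\|x_W-a\|$, the following hold.*

1. *$\|x_W(\theta)-a\|\le\min\{d,\ 2G\sqrt\theta/\lambda\}$.*
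2. *For every $\beta\in(0,1)$, the length of $\theta\mapsto x_W(\theta)$ is at most $\dfrac{2(2G)^{1-\beta}}{(1-\beta)\sigma}(\lambda d)^\beta$.*
3. *With $e_s=\eta/(4s^2)$, every $u\in\mathcal B$ satisfies $V_W(u)\ge v_W-e_s+\frac\sigma2\|u-x_W\|^2$.*

*Proof* Let $U=F_W(\cdot,\mu)-\mu\ln(R^2-\|\cdot\|^2)$. Then $h_W(\cdot,\theta)$ is the gradient of $\theta U+\frac\lambda2\|\cdot-a\|^2$. By (2.2), the Hessian $M$ of this function satisfies $M\succeq\sigma E$. For $\theta>0$ the function tends to $+\infty$ at the boundary of $\mathcal B$, and for $\theta=0$ it is minimal at $a$. So there is exactly one zero for each $\theta$, and it is $C^1$ in $\theta$ by the implicit function theorem.

For $\theta>0$, differentiation gives

$$
x_W'(\theta)=\frac\lambda\theta M^{-1}(x_W(\theta)-a).
\tag{3.3}
$$

Hence $\|x_W(\theta)-a\|$ is nondecreasing. For $x\in\mathcal B^0$ and $u\in\mathcal B$ we also have

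$$
2yx^T(u-x)\le y(\|u\|^2-\|x\|^2)\le\mu.
\tag{3.4}
$$

Multiply $h_W=0$ by $x-a$ and use (3.4) with $u=a$. This gives $\lambda\|x-a\|^2\le\theta(G\|x-a\|+\mu)$. Since $\lambda\mu\le G^2$,

$$
\|x-a\|\le\theta G/\lambda+\sqrt{\theta\mu/\lambda}\le2G\sqrt\theta/\lambda,
$$

which proves part 1.

By (3.3) and part 1, $\|x_W'(\theta)\|\le\frac{\lambda}{\sigma\theta}d^\beta(2G\sqrt\theta/\lambda)^{1-\beta}$. Integration proves part 2.

At $\theta=1$, equation (3.2) reads $\sum_\ell w_\ell\nabla\psi_{\phi_\ell}(x_W)=-2yx_W$, with the weights taken at $x_W$. Strong convexity, (3.4) and (2.2) give

$$
V_W(u)\ge\sum_\ell w_\ell\psi_{\phi_\ell}(u)\ge v_W-\mu\ln s-\mu+\frac\sigma2\|u-x_W\|^2.
$$

Finally, $\mu(1+\ln s)\le\mu s=e_s$. □

Each arc thus has a nonsingular Jacobian throughout, which is the standard setting for predictor-corrector tracing. As in [20, Theorem 3.2], the analysis concerns the exact arcs. The following procedure chooses the lists and the anchors.

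**Algorithm 3.1** (Branching aggregate homotopy method for the CM³P)

*Parameters.* $\eta_\nu=2^{-\nu}$ and $\lambda_\nu=\rho+\sigma_\nu$, where

$$
0<\sigma_0\le1,\qquad\sigma_\nu/2\le\sigma_{\nu+1}\le\sigma_\nu,\qquad\eta_\nu/\sigma_\nu\to0.
$$

Examples are a constant sequence $\sigma_\nu$ and $\sigma_\nu=1/(\nu+1)$.

*Step 0.* Set $a_0=x^0$ and $q=\nu=0$.

*Step 1.* Begin stage $q$, at level $\nu$, with $a=a_q$ and $(\eta,\sigma,\lambda)=(\eta_\nu,\sigma_\nu,\lambda_\nu)$. Set $T=P(a)$ and $W^*=\emptyset$. Put the lists $(\phi)$, $\phi\in\mathcal S(a)$, in a queue.

*Step 2.* While the queue is nonempty, remove a list $W$ and do the following.

- (2a) Trace the arc of $h_W$ to $x_W$.
- (2b) If $\Psi(x_W)<T$, set $T=\Psi(x_W)$ and $W^*=W$.
- (2c) If $v_W\le T-\eta$, *expand* $W$: add the lists $(W,\phi)$, $\phi\in\mathcal S(x_W)$, to the queue.

*Step 3.* Set $h_q=h_{W^*}$ and $a_{q+1}=x_{W^*}$. If $T\ge P(a)-\eta$, close the level: set $\bar a_\nu=a$ and increase $\nu$ by one. Increase $q$ by one and go to Step 1.

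Lemma 3.4 below shows that every stage ends. The maps $h_q$ are then joined into one homotopy. Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. For $t=2^{-q-\tau}$ with $\tau\in[0,1]$, define

$$
H(x,t)=\begin{cases}h_q(x,\chi(2\tau)),&\tau\le\frac12,\\[2pt]
(1-\chi(2\tau-1))\,h_q(x,1)+\chi(2\tau-1)\,h_{q+1}(x,0),&\tau\ge\frac12.\end{cases}
\tag{3.5}
$$

This is a $C^1$ map on $\mathcal B^0\times(0,1]$, and $H(x,1)=\lambda_0(x-x^0)$.

### 3.1 Convergence

The key fact is that the search in one stage has bounded depth, however many inner minima there are.

**Lemma 3.4** *Let $K=45G^2/(\sigma\eta)$. A stage traces at most $Kb(\eta)^K$ arcs. At its end,*

$$
T=\Psi(a_{q+1})\le P(a_q),\qquad T\le\min_{\mathcal B}\Psi+2\eta.
\tag{3.6}
$$

*Proof* Suppose that $W=(\phi_1,\dots,\phi_s)$ is expanded, and let $T$ have the value it has at that moment. Let $x_\ell$ and $v_\ell$ belong to the list of the first $\ell$ entries. Put $x_0=a$ and $d_\ell=\|x_{\ell+1}-x_\ell\|$.

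For $0\le\ell<s$ we have $\phi_{\ell+1}\in\mathcal S(x_\ell)$. By Lemma 3.2,

$$
\psi_{\phi_{\ell+1}}(x_\ell)\ge\Psi(x_\ell)\ge T.
$$

By Lemma 3.3(1), $\|\nabla\psi_{\phi_{\ell+1}}(x_\ell)\|\le3G$. Since $v_{\ell+1}\ge\psi_{\phi_{\ell+1}}(x_{\ell+1})$, strong convexity gives

$$
T-v_{\ell+1}\le3Gd_\ell-\frac\sigma2d_\ell^2\le\min\Big\{3Gd_\ell,\ \frac{9G^2}{2\sigma}\Big\}.
\tag{3.7}
$$

For $1\le\ell<s$, Lemma 3.3(3) with $u=x_{\ell+1}$ gives $v_{\ell+1}\ge v_\ell-e_\ell+\frac\sigma2d_\ell^2$. Therefore the numbers

$$
D_\ell=T-v_\ell-(e_1+\dots+e_{\ell-1}),\qquad1\le\ell\le s,
$$

satisfy $D_\ell-D_{\ell+1}\ge\frac\sigma2d_\ell^2$. Since $W$ is expanded and $\sum_\ell e_\ell\le\eta/2$, we have $D_1\ge\dots\ge D_s\ge\eta/2$.

Let $\omega=\sigma/(18G^2)$. By (3.7), $\omega D_\ell\le1/4$ and $D_\ell\ge D_{\ell+1}+\omega D_{\ell+1}^2$. Hence

$$
\frac1{D_1}\ge4\omega,\qquad\frac1{D_{\ell+1}}-\frac1{D_\ell}\ge\frac{\omega}{1+\omega D_{\ell+1}}\ge\frac{4\omega}5.
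$$

Summing, $2/\eta\ge1/D_s\ge4\omega(s+4)/5$, that is, $s+4\le K$. So every list in the queue has length at most $K$, and there are at most $Kb(\eta)^K$ lists.

The first relation in (3.6) holds by construction. For the second, fix $u\in\mathcal B$. Start from the empty list and, as long as the current list is empty or was expanded, append a piece of its branching set with $\phi(u)\le P(u)+\eta/2$. Lemma 3.2 provides such a piece. This ends at a nonempty list $W$ that was not expanded. As $T$ never increases, its final value satisfies $v_W>T-\eta$. By Lemma 3.3(3),

$$
\Psi(u)+\eta/2\ge V_W(u)\ge v_W-\eta/4>T-5\eta/4.
$$

Thus $T\le\Psi(u)+2\eta$. □

The next lemma passes from the penalty function back to (1.1).

**Lemma 3.5** *Suppose A2 and (3.1) hold. Let $x\in\mathcal B$ satisfy $P(x)\le P(x^0)$, and let $\|v\|\le1$. If*

$$
P(u)\ge P(x)+v^T(u-x)-\frac{\rho+2}2\|u-x\|^2\quad\text{for all }u\in\mathcal B,
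\tag{3.8}
$$

*then $x$ is feasible and $\|v\|$-B-stationary.*

*Proof* From $P(x)\le P(x^0)$ we get $g_+(x)\le g_+(x^0)+2RG_f/c\le\gamma$. Suppose $g(x)>0$. Take $u$ from A2 and put $d=\|u-x\|\in(0,2R]$. Then

$$
-d-\frac{\rho+2}2d^2\le P(u)-P(x)\le G_fd-c\kappa d-\frac{c\rho_g}2d^2.
$$

Since $\rho=\rho_f+c\rho_g$, this yields $c\kappa\le G_f+1+(\rho_f+2)R$, contrary to (3.1). So $x\in\Omega$.

Now take any selection at $x$, and let

$$
\tilde P=\max_if_{i,j(i)}+c\max\{0,\max_ig_{i,j'(i)}\}.
$$

Then $\tilde P\ge P$ and $\tilde P(x)=P(x)$. Hence $x$ minimizes

$$
\tilde P(u)-v^T(u-x)+\frac{\rho+2}2\|u-x\|^2
$$

over $u\in\mathcal B$. The first-order condition for finite maxima of smooth functions on a ball says that $v$ equals the vector in (2.1) for suitable multipliers, with $0\le y_1\le c$ and with the stated complementarity. □

**Lemma 3.6** *Every level is closed after finitely many stages, and*

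$$
P(\bar a_\nu)\le P(u)+\frac{\lambda_\nu}2\|u-\bar a_\nu\|^2+3\eta_\nu\quad\text{for all }u\in\mathcal B.
\tag{3.9}
$$

*Moreover, there are $\hat a_\nu\in\mathcal B$ and a vector $v$ such that (3.8) holds at $x=\hat a_\nu$, and*

$$
\begin{gathered}
\|\hat a_\nu-\bar a_\nu\|\le\sqrt{6\eta_\nu/\sigma_\nu},\qquad
\|v\|\le\varepsilon_\nu:=(\rho+2\sigma_\nu)\sqrt{6\eta_\nu/\sigma_\nu},\\
0\le P(\bar a_\nu)-P(\hat a_\nu)\le3\eta_\nu(1+\lambda_\nu/\sigma_\nu).
\end{gathered}
$$

*Proof* Drop the index $\nu$. By (3.6), $P(a_q)$ is nonincreasing, and a stage that does not close its level lowers it by more than $\eta$. Since $P$ is bounded on $\mathcal B$, the level closes. The closing test and (3.6) give (3.9).

Let $\hat a$ minimize $P+\frac{\lambda+\sigma}2\|\cdot-\bar a\|^2$ on $\mathcal B$, and put $d=\|\hat a-\bar a\|$. Then

$$
P(\hat a)+\frac{\lambda+\sigma}2d^2\le P(\bar a)\le P(\hat a)+\frac\lambda2d^2+3\eta.
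$$

This bounds $d$ and $P(\bar a)-P(\hat a)$ as claimed. Expanding the square in the definition of $\hat a$ gives (3.8) with $v=(\lambda+\sigma)(\bar a-\hat a)$, because $\lambda+\sigma\le\rho+2$. □

**Theorem 3.1** *Let $f_{ij},g_{ij}$ be $C^2$ near $\mathcal B$, and let A1 and A2 hold. Let $x^0$ be any point of $\mathcal B^0$ with $g(x^0)<\gamma$, let $c$ satisfy (3.1), and put $\sigma_\infty=\lim\sigma_\nu$.*

1. *The zero set of the homotopy (3.5) is a single $C^1$ curve $\Gamma=\{(x(t),t):0<t\le1\}$ with $x(1)=x^0$, and $\partial_xH$ is positive definite.*
2. *Every limit point $x^*$ of $x(t)$ as $t\to0$ is a B-stationary point of (1.1), and*
$$
f(x^*)\le f(u)+\frac{\rho+\sigma_\infty}2\|u-x^*\|^2\quad\text{for all }u\in\Omega.
\tag{3.10}
$$
*In particular, if A1 is used with $\rho_f=\rho_g=0$ and if $\sigma_\nu\to0$, then $x^*$ is a global minimizer of (1.1).*
3. *If the data are real analytic near $\mathcal B$ and $\inf_\nu(\nu+1)\sigma_\nu>0$, then $\Gamma$ has finite length. In particular, $x(t)$ converges.*

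*Proof* (1) By Lemma 3.3, $\partial_xH$ is positive definite on the convex set $\mathcal B^0$. So $H(\cdot,t)$ has at most one zero. For $\tau\le\frac12$ in (3.5), a zero is given by the arc of $h_q$. For $\tau\ge\frac12$ the point $a_{q+1}$ is a zero, since both $h_q(\cdot,1)$ and $h_{q+1}(\cdot,0)$ vanish there. The implicit function theorem shows that $x(t)$ is $C^1$.

(2) Let $\lambda^{(q)},\eta^{(q)}$ be the parameters of stage $q$, and let $d_q=\|a_{q+1}-a_q\|$. By (3.6),

$$
P(a_{q+1})+\frac{\lambda^{(q)}}2d_q^2\le P(a_q),
\tag{3.11}
$$

$$
P(a_{q+1})\le P(u)+\frac{\lambda^{(q)}}2\|u-a_q\|^2+2\eta^{(q)}\qquad(u\in\mathcal B).
\tag{3.12}
$$

Thus $P(a_q)$ decreases to a limit $P^*$. By Lemma 3.6, the level tends to infinity.

Let $X^*$ be the set of limit points of $(a_q)$. It is nonempty and compact, $P=P^*$ on it, and $\operatorname{dist}(a_q,X^*)\to0$. Passing to the limit in (3.12) along a subsequence gives

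$$
P(x^*)\le P(u)+\frac{\rho+\sigma_\infty}2\|u-x^*\|^2\qquad(x^*\in X^*,\ u\in\mathcal B).
\tag{3.13}
$$

Lemma 3.5 with $v=0$ shows that $x^*$ is B-stationary. Since $P=f$ on $\Omega$, (3.10) follows.

It remains to show that $\Gamma$ has no other limit points. This needs an argument, because $\lambda^{(q)}$ may tend to zero. Use (3.11) at stage $q$, and (3.12) at stage $q-1$ with $u$ a point of $X^*$ nearest to $a_{q-1}$. As $\lambda^{(q)}\ge\lambda^{(q-1)}/2$,

$$
d_q^2\le\frac{2(P(a_q)-P^*)}{\lambda^{(q)}}\le2\operatorname{dist}(a_{q-1},X^*)^2+\frac{8\eta^{(q-1)}}{\lambda^{(q-1)}}\longrightarrow0.
$$

By Lemma 3.3(1), the part of $x(t)$ belonging to stage $q$ stays within $d_q$ of $a_q$. So the set of limit points of $x(t)$ is $X^*$.

(3) Extend $P$ by $+\infty$ outside $\mathcal B$. This function is subanalytic, and (3.13) makes each point of $X^*$ critical. By compactness, Proposition 2.1 holds on a neighborhood of $X^*$ with a single constant and a single exponent $\vartheta\in[\frac12,1)$.

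The points $\hat a_\nu$ approach $X^*$, and by (3.8) they have subgradients of norm at most $\varepsilon_\nu$. Below, $C$ denotes constants independent of $\nu$ and $q$. For large $\nu$, Lemma 3.6 gives

$$
\Delta_\nu:=P(\bar a_\nu)-P^*\le3\eta_\nu(1+\lambda_\nu/\sigma_\nu)+(C\varepsilon_\nu)^{1/\vartheta}.
$$

Fix $\vartheta'$ with $\frac12<\vartheta'<\frac1{2\vartheta}$. Since $1/\sigma_\nu=O(\nu+1)$ and $\eta_\nu=2^{-\nu}$, we obtain $\Delta_\nu\le C\eta_\nu^{\vartheta'}$. Fix also $\beta\in(2-2\vartheta',1)$.

Consider the stages at level $\nu+1$. Their decreases $\delta_q=P(a_q)-P(a_{q+1})$ have sum at most $\Delta_\nu$. By (3.11) and Lemma 3.3(2), the arc of stage $q$ has length at most $C(\nu+2)\delta_q^{\beta/2}$. All these stages but the last have $\delta_q>\eta_{\nu+1}$, and therefore $\delta_q^{\beta/2}\le\delta_q\eta_{\nu+1}^{\beta/2-1}$. So the total length at level $\nu+1$ is at most

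$$
C(\nu+2)\big(\eta_\nu^{\vartheta'+\beta/2-1}+\eta_\nu^{\vartheta'\beta/2}\big).
$$

Both exponents are positive, so the sum over $\nu$ is finite. The coordinate $t$ adds at most $1$ to the length. □

By Lemma 3.1(1), the enlarged MFCQ of [20] allows every $x^0\in\mathcal B^0$ and every choice in A1. With $\rho_f=\rho_g=0$, Lemma 3.1(2) shows that a nonempty $\Omega$ and regularity on $\{g=0\}$ are already enough. No condition is then imposed at infeasible points.

### 3.2 The number of arcs

The following count includes all trial arcs.

**Theorem 3.2** *Let the hypotheses of Theorem 3.1 hold, and let $0<\varepsilon\le1$. The constants below depend only on $G$, $R$ and $\rho$.*

1. *Take $\sigma_\nu\equiv1$ and put $\eta'=\varepsilon^2/(12(\rho+2)^2)$. After at most $O(\varepsilon^{-4})\,b(\eta')^{O(\varepsilon^{-2})}$ arcs, Algorithm 3.1 produces a point within $\varepsilon/2$ of an $\varepsilon$-B-stationary point. For $r=0$, which is always allowed, $b(\eta')=\max_il_i\cdot\max_ip_i$.*
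2. *Suppose $\rho_f=\rho_g=0$, and take $\sigma_\nu\equiv\min\{1,\varepsilon/(4R^2)\}$. After at most $O(\varepsilon^{-3})\,b(\varepsilon/12)^{O(\varepsilon^{-2})}$ arcs, it produces a point $x\in\mathcal B$ with*
$$
f(x)\le\min_\Omega f+\varepsilon,\qquad g(x)\le\varepsilon/(c-c_0).
$$

*Proof* The oscillation of $P$ on $\mathcal B$ is at most $2RG$. Hence levels $0,\dots,\nu$ contain at most $2RG/\eta_\nu+\nu+1$ stages. By Lemma 3.4, the number of arcs in these levels is at most

$$
\Big(\frac{2RG}{\eta_\nu}+\nu+1\Big)K_\nu\,b(\eta_\nu)^{K_\nu},\qquad K_\nu=\frac{45G^2}{\sigma_\nu\eta_\nu}.
\tag{3.14}
$$

For part 1, take the first $\nu$ with $\varepsilon_\nu\le\varepsilon$. Then $\eta_\nu>\eta'$, so (3.14) has the stated order. By Lemmas 3.5 and 3.6, $\hat a_\nu$ is $\varepsilon$-B-stationary, and $\|\bar a_\nu-\hat a_\nu\|\le\varepsilon/2$.

For part 2, take the first $\nu$ with $\eta_\nu\le\varepsilon/6$. Then $\eta_\nu>\varepsilon/12$, and (3.14) again has the stated order. By (3.9), $P(\bar a_\nu)\le\min_\Omega f+\varepsilon$, which gives the bound on $f$.

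For every $c'>c_0$, Lemma 3.5 with $v=0$ shows that the minimizers of $f+c'g_+$ on $\mathcal B$ are feasible. Letting $c'\downarrow c_0$ gives $f+c_0g_+\ge\min_\Omega f$ on $\mathcal B$. Subtracting this from the bound on $P(\bar a_\nu)$ yields $(c-c_0)g_+(\bar a_\nu)\le\varepsilon$. □

Part 2 is informative when $r$ is small, and in particular for convex $f_{ij},g_{ij}$. For $r=n$ it is no better than a grid search. In both parts $G$ involves $c$, and hence $\kappa$, which may depend on the size of the problem in a given family.

## 4 Examples and a lower bound

**Example 4.1** *The path of [20] can end at a nonstationary point.* Let $n=1$, $R=2$, $g(x)=x^2-1$ and

$$
f(x)=\max\{x,\min\{10x,-10x\}\}.
$$

Then $f(x)=x$, so the problem is to minimize $x$ on $[-1,1]$. The hypotheses of [20, Theorem 3.2] hold. Set the three deformation parameters $\beta_1,\beta_2,\rho$ of [20] equal to $1$. The homotopy equation [20, (3.2)] becomes

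$$
\begin{gathered}
(1-t)\big(\partial_xf(x,t)+2(1-t)y_1x+2y_2x\big)+t(x-x^0)=0,\\
y_1\big(1-(1-t)x^2\big)=ty_1^0,\qquad y_2(4-x^2)=ty_2^0\big(4-(x^0)^2\big),
\end{gathered}
$$

where $y_1,y_2\ge0$ and $f(x,t)=t\ln\big(e^{x/t}+(2\cosh(10x/t))^{-1}\big)$.

Let $\frac1{10}<x^0<2$ and $y^0\in(0,1)^2$. On the line $x=t/10$,

$$
\partial_xf(x,t)=\frac{e^{0.1}-10\tanh(1)/(2\cosh1)}{e^{0.1}+1/(2\cosh1)}<-0.95,
$$

while the two multiplier terms add up to less than $0.41$. So the left side of the first equation is negative on this line for all $t\in(0,1]$, and the path stays in the region $x>t/10$.

The path cannot have a limit point $x^*>0$ at $t=0$. Near such a point $\partial_xf(x,t)\to1$ and the multiplier terms are nonnegative, so the first equation fails. Hence, for this open set of starting points, the path tends to $x=0$. There the constraint is inactive and $f'(0)=1$. The path of Theorem 3.1 tends to $-1$, the only B-stationary point.

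**Example 4.2** *A2 is strictly weaker than the enlarged MFCQ.* Let $n=2$, $R=2$ and $\rho_g=0$.

For the square obstacle $g=\min\{1-x_1,1+x_1,1-x_2,1+x_2\}$, we have $\operatorname{dist}(x,\Omega)=g_+(x)$ on $\mathcal B$. So A2 holds with $\kappa=1$ and every $\gamma$. But the origin is infeasible and not regular.

For the complementarity constraint $g=\max\{-x_1,-x_2,\min\{x_1,x_2\}\}=|\min\{x_1,x_2\}|$, we have $\operatorname{dist}(x,\Omega)\le\sqrt2\,g(x)$ on $\mathcal B$. So A2 holds, although no point is strictly feasible.

We turn to the exponent in Theorem 3.2(1). The exponential time hypothesis (ETH) [8] implies that no deterministic algorithm decides 3-SAT with $N$ variables in time $2^{o(N)}$ times a polynomial in the input size. Tian and So [15] reduced 3-SAT to *testing* stationarity of a max-min function. The reduction below concerns *finding* an approximately stationary point.

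**Theorem 4.1** *Consider (1.1) with $R=1$, $g\equiv-1$, $l_i\le3$, and rational linear functions $f_{ij}$ with $\|\nabla f_{ij}\|\le2$. Under ETH, no deterministic algorithm returns, for all such instances and all rational $\varepsilon>0$, a point within $1/3$ of an $\varepsilon$-B-stationary point in time $2^{o(\varepsilon^{-2})}$ times a polynomial in the input size.*

*Proof* Take a 3-CNF formula in $N$ variables, and let $x=(x_0,x_1,\dots,x_N)$. Identify each literal $\ell$ with the linear form $x_i$ or $-x_i$. Let $f$ be the maximum of the functions

$$
\min_{\ell\in C}\{x_0/2-\ell(x)\}\quad(C\text{ a clause}),\qquad\pm x_i-3x_0/2\quad(1\le i\le N).
$$

Put $\varepsilon=1/(5\lceil\sqrt{N+1}\,\rceil)$. Suppose $x$ is $\varepsilon$-B-stationary. We apply Lemma 2.1 in two cases.

*Case 1: some clause has $\ell(x)\le0$ for all its literals.* Then $f(x)\ge x_0/2$ and $f(x)\ge|x_i|-3x_0/2$ for $1\le i\le N$. These inequalities give $|x_i|\le4f(x)$ for $0\le i\le N$. By homogeneity,

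$$
f'(x;-x)=-f(x)\le-\frac{\|x\|}{4\sqrt{N+1}}.
$$

The direction $-x$ is feasible, so $x=0$.

*Case 2: every clause has a literal with $\ell(x)>0$.* Let $d=(1,s_1,\dots,s_N)$, where $s_i=1$ if $x_i\ge0$ and $s_i=-1$ otherwise. Then $(s_i)$ is a satisfying assignment. In each clause the minimum at $x$ is attained only by literals with $\ell(x)>0$, and these have $\ell(d)=1$. Hence $f'(x;d)\le-\frac12<-\varepsilon\|d\|$. So $d$ is not a feasible direction, and $\|x\|=1$.

If the formula is unsatisfiable, only Case 1 occurs, and $x=0$. If $(s_i)$ is a satisfying assignment, then $d=(1,s_1,\dots,s_N)$ has $f'(0;d)\le-\frac12$. So $x\ne0$, and therefore $\|x\|=1$.

A point within $1/3$ of $x$ thus decides satisfiability. Since $\varepsilon^{-2}=O(N)$, the claim follows. □

On these instances Theorem 3.2(1) uses $2^{O(\varepsilon^{-2})}$ arcs, with an absolute constant. Under ETH, no deterministic method with polynomial work per arc has an exponent of smaller order.

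**Remark 1** A degree argument alone cannot give B-stationarity. On $[-2,2]$, let

$$
f_s(x)=\min\{(x-1)^2,(x+1)^2+s\},\qquad-5\le s\le5.
$$

The B-stationary pairs $(x,s)$ form the set $\{x=1,\ s>-4\}\cup\{x=-1,\ s<4\}$. No connected subset of it joins $s=-5$ to $s=5$. On the other hand, let $\Phi(x,s)$ be continuous with $\Phi(-2,s)<0<\Phi(2,s)$. By Browder's theorem [4], the zero set of $\Phi$ contains a connected set joining these two values of $s$. So such an equation has, for some $s$, a solution that is not B-stationary.

**Remark 2** The exponential factor pays only for the stronger conclusion. Assume the enlarged MFCQ, take $\kappa$ from the proof of Lemma 3.1, and let $r=0$ and $\sigma_\nu\equiv1$. In stage $q$, fix one selection at $a_q$ and run the stage on the corresponding function $\tilde P_q$ from the proof of Lemma 3.5. Then $b=1$, and the stage traces at most $K$ arcs.

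Since $\tilde P_q\ge P$ with equality at $a_q$, inequality (3.11) persists, and it gives $d_q\to0$. Inequality (3.12) holds with $\tilde P_q$ on its right side. Given a limit point $x^*$, choose a subsequence converging to it on which the selection is constant. This is a selection at $x^*$, and (3.13) holds for its function $\tilde P$. The direction $\xi$ of Lemma 3.1 decreases all constraint entries active at $x^*$, so the proof of Lemma 3.5 applies to $\tilde P$. Hence $x^*$ is feasible and satisfies (2.1), with $\varepsilon=0$, for this one selection. In particular, $x^*$ is a generalized KKT point of (1.1).

## 5 Conclusion and future work

Branching on the inner minima gives an aggregate homotopy whose limit points are B-stationary, under a condition weaker than the enlarged MFCQ and with only $C^2$ data. They are global minimizers when $\rho=0$ and $\sigma_\nu\to0$. The depth of the branching is controlled by the accuracy and by the constants $G$ and $\rho$, rather than by the number of inner minima.

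Some limits remain. When $\rho>0$, the limit points satisfy (3.10) but need not be local minimizers. The curvature data of A1 and a sufficiently large penalty parameter are inputs. The bounds count exactly traced arcs, and no numerical experiments are reported here. Adaptive choices of $c$ and $\rho$, and an analysis of inexact tracing, are natural next steps.

## References

1. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
2. Bădoiu, M., Har-Peled, S., Indyk, P.: Approximate clustering via core-sets. In: Proc. 34th ACM Symposium on Theory of Computing, pp. 250–257 (2002)
3. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. **17**, 1205–1223 (2007)
4. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
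5. Cui, Y., Pang, J.-S., Sen, B.: Composite difference-max programs for modern statistical estimation problems. SIAM J. Optim. **28**, 3344–3374 (2018)
6. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)
7. Hu, Z., Liu, X., Zeng, S., Zhang, J.: Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888 (2026)
8. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
9. Kiwiel, K.C.: Efficiency of proximal bundle methods. J. Optim. Theory Appl. **104**, 589–603 (2000)
10. Li, X.S.: An aggregate function method for nonlinear programming. Sci. China Ser. A (1991)
11. Nurkanović, A., Leyffer, S.: A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835 (2025)
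12. Pang, J.-S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. **42**, 95–118 (2017)
13. Polak, E., Royset, J.O.: Algorithms for finite and semi-infinite min-max-min problems using adaptive smoothing techniques. J. Optim. Theory Appl. **119**, 421–457 (2003)
14. Scholtes, S.: Nonconvex structures in nonlinear programming. Oper. Res. **52**, 368–383 (2004)
15. Tian, L., So, A.M.-C.: Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224 (2025)
16. Tsoukalas, A., Parpas, P., Rustem, B.: A smoothing algorithm for finite min-max-min problems. Optim. Lett. **3**, 49–62 (2009)
17. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
18. Wang, J., Themelis, A., Patrinos, P.: A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints. arXiv:2610.18048 (2026)
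19. Xiao, Y., Xiong, H., Yu, B.: Truncated aggregate homotopy method for nonconvex nonlinear programming. Optim. Methods Softw. **29**, 160–176 (2014)
20. Xiong, H.-j., Yu, B.: An aggregate deformation homotopy method for min-max-min problems with max-min constraints. Comput. Optim. Appl. **47**, 501–527 (2010)
21. Ye, Y.: Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses. arXiv:2605.10219 (2026)
22. Yu, B., Liu, G.X., Feng, G.C., Li, Y.: The aggregate homotopy method for constrained sequential max-min problems. Northeast. Math. J. **19**, 287–290 (2003)
23. Zhou, Z., Yu, B.: The flattened aggregate constraint homotopy method for nonlinear programming problems with many nonlinear constraints. Abstr. Appl. Anal. (2014)
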